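# Sharp Separation Constants for Matching Map Recovery with Outliers in Low and High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of $n$ feature-vectors in $\mathbb R^d$ are observed in homoscedastic isotropic Gaussian noise, and both may contain outliers. The separation needed to recover the matching map was known up to a constant factor. We find the constant in two regimes. In the worst case over the number of inliers, the squared minimax separation is equivalent to $4\sqrt{d\log n}$ if $d/\log n\to\infty$, and to $8\log n$ if $d/\log n\to0$. Our estimators need either the noise level or the number of pairs to be returned. The least sum of logarithms (LSL) does not reach these values: for equal noise levels, its exact constants are $2+2\sqrt2$ and $6+4\sqrt2$. In every dimension, the separation required by LSL is asymptotically at most $(1+\sqrt2)/2$ times the optimal one.

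*Key Words:* Vector Matching, Outliers, Separation Distance, Sharp Constants

*Mathematics Subject Classification 2010:* 62H99, 62C20

## 1 Introduction

Recovering the correspondence between two noisy sets of features is a basic task in image and text analysis. Collier and Dalalyan [2] showed that, without outliers, the minimax separation rate is $(d\log n)^{1/4}\vee(\log n)^{1/2}$. Outliers in one set were treated in [8], and an unknown scalar affine transformation in [6]. With outliers in both sets and homoscedastic noise, the same rate is attained by the least sum of squares (LSS) [11] and by the least sum of logarithms (LSL) [7]. All these results hold up to constant factors, and the question of sharp constants is raised in [8, Remark 3]. Sharp thresholds are known in related models with random Gaussian features [4, 9]. There the geometry of the two clouds is generic, whereas here it is arbitrary.

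This paper sharpens Theorem 1 of [7] to the exact minimax constant when $d/\log n$ tends to infinity or to zero. The table gives the squared separation needed for two sets of $n$ points, in the worst case over the number of inliers.

| | $d/\log n\to\infty$ | $d/\log n\to0$ |
|---|---|---|
| Sufficient for LSS and LSL by [7, 11] | $16\sqrt2\,\sqrt{d\log n}$ | $256\log n$ |
| LSS and LSL, exact for equal noise levels (Theorems 1, 2) | $(2+2\sqrt2)\sqrt{d\log n}$ | $(6+4\sqrt2)\log n$ |
| Minimax (Theorem 3) | $4\sqrt{d\log n}$ | $8\log n$ |

The last row therefore requires new estimators. LSL can be misled by any of about $n^2$ wrong pairs, while our lower bound involves only $n$ of them. We close this gap by showing that, when many more than $n$ wrong pairs are close, the neighbourhoods of their endpoints reveal them. In high dimension this leads to a debiased form of the local scaling heuristic of Conneau et al. [3]. The lower bound is a reduction to group variable selection, as studied by Butucea et al. [1]. For $d\asymp\log n$ we do not find the exact constant, but we prove that LSL is within the factor $(1+\sqrt2)/2$ of it.

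## 2 Problem formulation and notations

We use the model of [7, 11]. The observations are

$$X_i=\theta_i+\sigma\xi_i,\qquad X^\#_j=\theta^\#_j+\sigma^\#\xi^\#_j,\qquad i\in[n],\ j\in[m],$$

where the feature-vectors $\theta_i,\theta_j^\#\in\mathbb R^d$ are deterministic and the $\xi_i,\xi_j^\#$ are i.i.d. $\mathcal N(0,\mathbf I_d)$. An unknown injection $\pi^*:S^*\to[m]$, with $S^*\subset[n]$ and $|S^*|=k^*$, satisfies $\theta_i=\theta^\#_{\pi^*(i)}$. The pairs $(i,\pi^*(i))$ are called *true* and all other pairs *false*. Put

$$\sigma_0^2=\sigma^2+\sigma^{\#2},\qquad \kappa_{ij}=\|\theta_i-\theta_j^\#\|/\sigma_0,\qquad \bar\kappa_{\rm all}=\min_{(i,j)\text{ false}}\kappa_{ij}.$$

Then $\|X_i-X_j^\#\|^2/\sigma_0^2$ has the noncentral chi-square law $\chi^2_d(\kappa_{ij}^2)$. With $\mathcal P_k$ the set of injections from $k$-subsets $S_\pi\subset[n]$ to $[m]$, the LSL estimator is

$$\widehat\pi_k^{\rm LSL}\in\arg\min_{\pi\in\mathcal P_k}\sum_{i\in S_\pi}\log\|X_i-X^\#_{\pi(i)}\|^2 .$$

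LSS is defined in the same way without the logarithm.

Except in Theorem 1, we take $m=n\to\infty$, and $d,k^*,\sigma,\sigma^\#$ may depend on $n$. We write $L=\log n$ and $h=\sqrt{dL}$, and consider the regimes

$$\text{(HD)}\quad d/L\to\infty,\qquad\qquad\text{(LD)}\quad d/L\to0.$$

The two thresholds of interest are

$$\lambda_*^2=4h+8L,\qquad \lambda_{\rm LSL}^2=(2+2\sqrt2)h+(6+4\sqrt2)L .$$

"With high probability" (w.h.p.) means with probability tending to one, uniformly over the configurations considered. In the proofs we rescale so that $\sigma_0=1$, and set

$$s=\sigma^2,\quad t=\sigma^{\#2}=1-s,\quad e_i=\sigma\xi_i,\quad f_j=\sigma^\#\xi_j^\#.$$

The letter $g$ denotes a standard normal variable.

We need two classical facts. First, let $A$ be a symmetric matrix, let $g_1,g_2,\dots$ be i.i.d. $\mathcal N(0,\mathbf I_d)$, and put $Q=\sum_{p,q}A_{pq}\langle g_p,g_q\rangle-d\operatorname{tr}A$. For $x>0$,

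$$\mathbf P\big(\pm Q\ge2\|A\|_F(\sqrt{dx}+x)\big)\le e^{-x}.\tag{1}$$

This follows as in [10, Lemma 1], by diagonalizing $A$ and using $\log\mathbf Ee^{u(g^2-1)}\le u^2/(1-2|u|)$ for $|u|<1/2$. Second, under (HD), Cramér's moderate deviation theorem [12, Chapter VIII] gives, uniformly over bounded $c\ge0$,

$$\mathbf P\big(\pm(\chi_d^2-d)\ge2ch\big)=n^{-c^2+o(1)}.\tag{2}$$

## 3 Quality of LSL for $k\le k^*$

We begin with a finite-sample bound, valid in every dimension.

**Theorem 1** *Let $1\le k\le k^*$ and $\alpha\in(0,1)$. Put $x=\log(2k/\alpha)$, $y=\log(2nm/\alpha)$ and $z=\sqrt x+\sqrt y$. If*

$$\bar\kappa_{\rm all}^2\ge2z\sqrt d+2z^2+\big(y\wedge\sqrt{dy}\big),\tag{3}$$

*then, with probability at least $1-\alpha$, $\widehat\pi_k^{\rm LSL}$ is a restriction of $\pi^*$. The same holds for LSS.*

For $m=n$, the right side of (3) is at most $3/8$ of the squared threshold in [7, Theorem 1], for all $n,d,\alpha$. Under (HD) or (LD), with $\alpha=1/L$, it is at most $(1+o(1))\lambda^2_{\rm LSL}$.

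**Proof.** Let $u=d+2\sqrt{dx}+2x$. By (1), $k$ fixed true pairs all have squared distance at most $u$, with probability at least $1-\alpha/2$.

For $\tau>0$, Chernoff's bound and the inequality $\log(1+2\tau)\ge2\tau/(1+\tau)$ give

$$\log\mathbf P\big(\chi_d^2(\kappa^2)\le u\big)\le\tau(u-d)+\frac{d\tau^2}{1+\tau}-\frac{\tau\kappa^2}{1+2\tau}.$$

Take $\tau=\sqrt y/(\sqrt d+2\sqrt x)$. The right side is at most $-y$ as soon as $\kappa^2$ is at least

$$(1+2\tau)\Big(u-d+\frac{d\tau}{1+\tau}+\frac y\tau\Big)=2z\sqrt d+2z^2+\frac{d\tau^2}{1+\tau}.$$

The last term is at most $y\wedge\sqrt{dy}$, because $\tau\le\sqrt{y/d}$. So, with probability at least $1-\alpha/2$, all false pairs have squared distance larger than $u$.

On the intersection of these two events, the $k$ closest pairs are true. They form a matching, which is the minimizer of both criteria. □

The next theorem shows that $\lambda_{\rm LSL}$ cannot be lowered for these estimators.

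**Theorem 2** *Assume (HD) or (LD), $\sigma=\sigma^\#$ and $k^*\wedge(n-k^*)=n^{1-o(1)}$. For every $\varepsilon\in(0,1/3]$ there are configurations with $\bar\kappa_{\rm all}=(1-\varepsilon)\lambda_{\rm LSL}$ for which $\mathbf P(\widehat\pi^{\rm LSL}_{k^*}=\pi^*)\to0$. The same holds for LSS.*

**Proof.** Let $\kappa=(1-\varepsilon)\lambda_{\rm LSL}$ and let $v$ be the first basis vector. Put the outliers of the first set at $\kappa v$ and those of the second set at $0$. Put the inliers far from these points and from each other. For two outliers,

$$X_i-X_j^\#=\kappa v+(\xi_i-\xi_j^\#)/\sqrt2.$$

It suffices to find two outliers that are closer than some true pair, since exchanging the two pairs lowers both criteria.

Under (LD), choose the outliers with the smallest first coordinate of $\xi_i$ and the largest first coordinate of $\xi_j^\#$. The first coordinate of $X_i-X_j^\#$ is then

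$$\kappa-(2+o_P(1))\sqrt L=\big(\sqrt2-(2+\sqrt2)\varepsilon+o_P(1)\big)\sqrt L.$$

The other coordinates contribute $\chi^2_{d-1}=o_P(L)$ to the squared distance. The largest true distance is at least $(\sqrt2-o_P(1))\sqrt L$, so the claim follows.

Under (HD), let $c=\sqrt2-\varepsilon$. By (2), w.h.p. each set has at least $\sqrt n$ outliers whose standardized noise has squared norm at most $d-ch$. Condition on all the norms. The cosines of the angles between $\xi_i$ and $\xi_j^\#$ are pairwise independent, and each is distributed as $g/(g^2+\chi^2_{d-1})^{1/2}$. Each exceeds $c\sqrt L/(d+c^2L)^{1/2}$ with probability at least

$$\tfrac12\mathbf P(g\ge c\sqrt L)=n^{-c^2/2+o(1)}\gg1/n.$$

By Chebyshev's inequality, w.h.p. this happens for one of the at least $n$ pairs of selected outliers.

W.h.p., all the $\|\xi_i\|^2,\|\xi_j^\#\|^2$ equal $(1+o(1))d$, and all the terms $\kappa\langle v,\xi_i-\xi_j^\#\rangle$ are $O(\kappa\sqrt L)=o(h)$. Since $\kappa^2\le(2+2\sqrt2-4\varepsilon)h$, the pair found satisfies

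$$\|X_i-X_j^\#\|^2\le d+\kappa^2-(2c-o(1))h\le d+(2-2\varepsilon+o(1))h .$$

By (2), the largest true squared distance is at least $d+(2-o_P(1))h$. □

## 4 The minimax separation distance

We now state the main result.

**Theorem 3** *Assume (HD) or (LD), and fix $\varepsilon\in(0,1/3]$.*

*(i) If $\sigma_0$ is known, there is an estimator, not using $k^*$, that equals $\pi^*$ w.h.p. whenever $\bar\kappa_{\rm all}\ge(1+\varepsilon)\lambda_*$.*

*(ii) If the noise levels are unknown and an integer $1\le k\le k^*$ is given, there is an estimator that w.h.p. returns a restriction of $\pi^*$ to $k$ points whenever $\bar\kappa_{\rm all}\ge(1+\varepsilon)\lambda_*$.*

*(iii) Let $k^*\wedge(n-k^*)=n^{1-o(1)}$. For every estimator $\widehat\pi$, even one that knows $k^*,\sigma,\sigma^\#$, the supremum of $\mathbf P(\widehat\pi\ne\pi^*)$ over configurations with $k^*$ true pairs and $\bar\kappa_{\rm all}\ge(1-\varepsilon)\lambda_*$ tends to one.*

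*The estimators in (i) and (ii) depend on $\varepsilon$. For fixed $\varepsilon$, their running time is polynomial in $n$ and $d$.*

Parts (ii) and (i) use the same information as Theorems 1 and 2 of [7], respectively. They are proved in Sections 5–7. Part (iii) rests on the following lemma. Once the reduction is made, its proof is the monotone likelihood ratio argument of [1, Theorem 6 and Corollary 2].

**Lemma 1** *For $\kappa,u>0$, let $p=\mathbf P(\chi_d^2>u)$ and $q=\mathbf P(\chi_d^2(\kappa^2)<u)$. Over configurations with $k^*$ true pairs and $\bar\kappa_{\rm all}\ge\kappa$, every estimator has worst-case error probability at least $(1-e^{-k^*p})(1-e^{-(n-k^*)q})$.*

**Proof.** Fix points $z_1,\dots,z_n$ at mutual distances at least $3\kappa$. Draw $S^*$ uniformly among the $k^*$-subsets of $[n]$, and let $\pi^*$ be the identity on $S^*$. Put $\delta_i=0$ for $i\in S^*$, and draw the other $\delta_i$ independently and uniformly on the sphere of radius $\kappa$. Set

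$$\theta_i=z_i+s\delta_i,\qquad\theta_i^\#=z_i-t\delta_i.$$

Then $\bar\kappa_{\rm all}\ge\kappa$.

The vectors $tX_i+sX_i^\#=z_i+te_i+sf_i$ are independent of $S^*$ and of the differences $\Delta_i=X_i-X_i^\#=\delta_i+e_i-f_i$. Hence the posterior probability of a set $S$ is proportional to $\prod_{i\notin S}\mathbf E_\delta e^{\langle\delta,\Delta_i\rangle}$, with $\delta$ uniform on the sphere. Each factor is a strictly increasing function of $\|\Delta_i\|$, so the Bayes rule selects the $k^*$ smallest $\|\Delta_i\|$. It errs if $\|\Delta_i\|^2>u$ for some $i\in S^*$ and $\|\Delta_j\|^2<u$ for some $j\notin S^*$. Given $S^*$, these two events are independent. □

**Proof of Theorem 3(iii).** Let $\kappa=(1-\varepsilon)\lambda_*$. It suffices to choose $u$ so that $p,q\ge n^{-(1-\varepsilon)^2+o(1)}$.

Under (HD), take $u=d+\kappa^2/2$. Given $\|\xi\|$, the cross term in $\|\kappa v+\xi\|^2$ is nonpositive with probability $1/2$. Hence $q\ge\frac12\mathbf P(\chi_d^2<d-\kappa^2/2)$. Since $\kappa^2/2\le2(1-\varepsilon)h$, both bounds follow from (2).

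Under (LD), take $u=\kappa^2/4$. Then

$$p\ge\mathbf P(g>\kappa/2),\qquad q\ge\mathbf P(\chi^2_{d-1}\le2d)\,\mathbf P\big(|\kappa+g|<(\kappa^2/4-2d)^{1/2}\big).$$

Both lower bounds equal $e^{-(1+o(1))\kappa^2/8}=n^{-(1-\varepsilon)^2+o(1)}$. □

Lemma 1 also limits the loss of LSL in all dimensions.

**Corollary 1** *Let $d=d_n$ be arbitrary. Suppose that some estimator recovers $\pi^*$ w.h.p. over configurations with $k^*=\lfloor n/2\rfloor$ and $\bar\kappa_{\rm all}\ge\kappa_n>0$. Fix $c>(1+\sqrt2)/2$. Then, for all $k^*$ and $k\le k^*$, $\widehat\pi_k^{\rm LSL}$ is w.h.p. a restriction of $\pi^*$ whenever $\bar\kappa_{\rm all}\ge c\kappa_n$.*

**Proof.** Apply Lemma 1 with $\kappa=\kappa_n$ and with $u$ chosen so that $p=q$. It gives $np\to0$. Hence $z=\Phi^{-1}(1-p)\ge(1-o(1))\sqrt{2L}$, where $\Phi$ is the standard normal distribution function.

Ehrhard's inequality [5] states that $\Phi^{-1}$ of the standard Gaussian measure is concave along Minkowski combinations of convex sets. Applied to translates of a ball, it shows that

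$$\psi(\kappa)=\Phi^{-1}\big(\mathbf P(\chi_d^2(\kappa^2)\le u)\big)$$

is concave. Since $\psi(0)=z$ and $\psi(\kappa_n)=-z$, we get $\psi(\kappa)\le-(2c-1)z$ for $\kappa\ge c\kappa_n$.

As $(2c-1)^2>2$, each false pair has squared distance at most $u$ with probability $o(n^{-2})$. Each true pair exceeds $u$ with probability $p=o(1/n)$. We conclude as in Theorem 1. □

By Theorems 2 and 3, the factor $(1+\sqrt2)/2$ is attained under (LD) with $\sigma=\sigma^\#$.

## 5 Estimation of $\pi^*$ in low dimension

The estimators of this section and the next accept or reject each pair. They return the accepted pairs if these form a matching, and the empty map otherwise. The data are first divided by $\sigma_0$.

Let $R=\sqrt{2L}$, and put

$$P_i=\min_{i'\ne i}\|X_i-X_{i'}\|,\qquad P_j^\#=\min_{j'\ne j}\|X_j^\#-X^\#_{j'}\|.$$

We accept $(i,j)$ if

$$\|X_i-X_j^\#\|\le(1+\varepsilon)R\quad\text{and}\quad P_i+P_j^\#\ge3R/2.\tag{4}$$

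**Proof of Theorem 3(i) under (LD).** We have $\bar\kappa_{\rm all}\ge2(1+\varepsilon)R$. By (1), w.h.p. the following norms are all at most $(1+o(1))R$: those of the $\xi_i$, those of the $\xi_j^\#$, and those of the vectors $(\xi_i,\xi^\#_{\pi^*(i)})\in\mathbb R^{2d}$. By the Cauchy–Schwarz inequality,

$$\max_i\|e_i\|+\max_j\|f_j\|\le(\sqrt2+o(1))R,\qquad\max_{(i,j)\text{ true}}\big(\|e_i\|+\|f_j\|\big)\le(1+o(1))R.\tag{5}$$

*True pairs.* Such a pair has distance at most $(1+o(1))R$. Its common feature-vector is at distance at least $2R$ from all the other feature-vectors of both sets. So (5) gives

$$P_i+P_j^\#\ge(4-1-\sqrt2-o(1))R>1.58R,$$

and the pair is accepted.

*False pairs.* Call a point *crowded* if at least $L$ other points of the same set have feature-vectors within $R/50$ of its own. Since $d=o(L)$, we have $\mathbf P(\|\xi_1\|>R/100)\le e^{-2}$ for large $n$. Hence w.h.p. each crowded point has such a neighbour whose noise has norm at most $R/100$. If $i$ and $j$ are both crowded, then

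$$P_i+P_j^\#\le\|e_i\|+\|f_j\|+0.06R<1.48R,$$

and the pair is rejected. If $\kappa_{ij}>3R$, the distance exceeds $1.58R$ by (5), and the pair is also rejected.

It remains to treat the false pairs with $\kappa_{ij}\le3R$ and an endpoint that is not crowded. A ball of radius $3R$ is covered by $601^d$ balls of radius $R/100$. Each small ball contains the feature-vectors of at most $L+1$ non-crowded points of a given set. So there are at most $2n(L+1)601^d=n^{1+o(1)}$ such pairs. Projecting on $\theta_i-\theta_j^\#$ gives

$$\mathbf P\big(\|X_i-X_j^\#\|\le(1+3\varepsilon/2)R\big)\le\mathbf P\big(g\ge(1+\varepsilon/2)R\big)\le n^{-(1+\varepsilon/2)^2}.$$

By the union bound, w.h.p. all these pairs are rejected. □

## 6 Estimation of $\pi^*$ in high dimension

Put $D_{ij}=\|X_i-X_j^\#\|^2-d$. Local scaling [3] corrects $D_{ij}$ by the average distances from its two endpoints to their nearest neighbours. These averages are biased, because neighbours of $X_i$ are selected partly for having noise aligned with $e_i$. We remove this bias by replacing each group of neighbours with a larger group that has nearly the same centre and is chosen without looking at $X_i$.

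Fix an integer $N\ge2$, to be chosen as a function of $\varepsilon$. A bar with subscript $B$ denotes an average over $B\subset[n]$. Let

$$v_B=\frac1{|B|-1}\sum_{j\in B}\|X_j^\#-\bar X_B^\#\|^2 .$$

For $|B|=N$, a *companion* of $B$ is a set $B'$ of size $N^2$, disjoint from $B$, such that

$$\max_{p,q\in B\cup B'}\|X_p^\#-X_q^\#\|^2\le2v_B+40h,\tag{6}$$

$$\|\bar X_B^\#-\bar X_{B'}^\#\|^2-v_B/N-v_{B'}/N^2\le hN^{-1/4}.\tag{7}$$

Let $B^+$ be the lexicographically first companion of $B$, if there is one. It depends on the second set only. We call $B$ *admissible for $i$* if it has a companion and $D_{ij}\le9h$ for all $j\in B$. Define

$$M_i(B)=\|X_i-\bar X^\#_{B^+}\|^2-v_{B^+}/N^2+v_B-d,\qquad U_i=\min_{B\text{ admissible for }i}M_i(B),$$

with $\min\emptyset=+\infty$. Define $U_j^\#$ by exchanging the two sets.

Let $\rho(\mu)=(1-\mu+\mu^2/2)^{1/2}$. With the convention $0\cdot\infty=0$, we accept $(i,j)$ if, for all $\mu\in[0,1/2]$,

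$$T_{ij}(\mu):=D_{ij}-\mu\big(U_i+U_j^\#-(6+2\varepsilon)h\big)\le\big(2\rho(\mu)+\varepsilon/2\big)h.\tag{8}$$

Checking (8) amounts to solving a quadratic inequality in $\mu$. The whole procedure takes $n^{O(N^2)}d$ operations.

The analysis uses $\eta=\varepsilon/10$ and the quantities

$$a_i=\|e_i\|^2-sd,\qquad b_j=\|f_j\|^2-td,\qquad Z_{ij}(\mu)=(1-\mu)(a_i+b_j)-2\langle e_i,f_j\rangle .$$

For each $i$, list the indices $j$ in increasing order of $\kappa_{ij}$, breaking ties by index. Do the same for each $j$. Let $r_{ij}$ be the smaller of the rank of $j$ in the list of $i$ and the rank of $i$ in the list of $j$. Write $r_{ij}=n^{\beta_{ij}}$, and put

$$\mu_{ij}=0\ \text{ if }\beta_{ij}\le\varepsilon/4,\qquad\mu_{ij}=\sqrt{\beta_{ij}}\wedge\tfrac12\ \text{ otherwise}.$$

The numbers $r_{ij},\beta_{ij},\mu_{ij}$ are deterministic.

**Lemma 2** *Under (HD), the following statements hold w.h.p., together with those obtained by exchanging the two sets.*

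*(E1) For any two of the $2n$ feature-vectors $\vartheta,\vartheta'$ and any of the noise vectors $w\in\{e_i,f_j\}$, we have $|\langle\vartheta-\vartheta',w\rangle|\le3\sqrt L\,\|\vartheta-\vartheta'\|$.*

*(E2) For all $i,j$ and $p\ne q$, we have $|b_j|\le(2t+o(1))h$, $|Z_{ij}(0)|\le2.9h$ and $\big|\|f_p-f_q\|^2-2td\big|\le6h$.*

*(E3) If $|B|\in\{N,N^2\}$, then $\big|\|\bar f_B\|^2-td/|B|\big|\le3h/\sqrt N$. If $B,B'$ are disjoint, of sizes $N$ and $N^2$, then $|\langle\bar f_B,\bar f_{B'}\rangle|\le3h/\sqrt N$.*

*(E4) For all $i$ and all $B$ having a companion, $|\langle e_i,\bar f_{B^+}\rangle|\le3h/\sqrt N$.*

*(E5) For all $i$ and all integers $r=n^\beta$ with $\varepsilon/4\le\beta\le1$, at least $N+N^2$ of the first $r$ indices $j$ in the list of $i$ satisfy $b_j\le-2t(\sqrt\beta-\eta)h$.*

*(E6) For all true pairs and all $\mu\in[0,1/2]$, $Z_{ij}(\mu)\le(2\rho(\mu)+o(1))h$.*

*(E7) For all pairs, $Z_{ij}(\mu_{ij})\ge-\big(2\rho(\mu_{ij})\sqrt{1+\beta_{ij}}+o(1)\big)h$.*

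**Proof.** Statement (E1) follows from the Gaussian tail bound and a union bound over $8n^3$ triples.

For $x=(c+o(1))L$ with $c$ bounded, the deviation in (1) equals $(2\sqrt c+o(1))\|A\|_Fh$. For (E2), take $x=L+\log L$ for single indices and $x=2L+\log L$ for pairs. The three Frobenius norms are $t$, $1$ and $2t$. For the first part of (E3), take $x=(|B|+1)L$ and $\|A\|_F=t/|B|$. For the second, take $x=2N^2L$ and $\|A\|_F=t/\sqrt{2N^3}$.

For (E4), condition on the second set. This fixes every $B^+$, and (E3) gives $\|\bar f_{B^+}\|^2\le2d/N^2$ for large $n$. Each of the at most $n^{N+1}$ inner products is then centred Gaussian with variance at most $2d/N^2$. Its absolute value exceeds $3h/\sqrt N$ with probability at most $2n^{-2N}$.

In (E5), the number of suitable indices is binomial. By (2) and $\sqrt\beta\ge\eta$, its mean is at least

$$n^{\beta-(\sqrt\beta-\eta)^2-o(1)}\ge n^{\eta^2-o(1)}.$$

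Chernoff's bound and a union bound over the $n^2$ choices of $(i,r)$ apply.

The variable $Z_{ij}(\mu)$ has the form considered in (1). Since $st\le1/4$,

$$\|A\|_F^2=(1-\mu)^2(s^2+t^2)+2st\le\rho(\mu)^2.$$

For (E6), use $x=L+2\log L$ on a regular grid of $\lceil L\rceil$ values of $\mu$. By (E2), $Z_{ij}$ is $O(h)$-Lipschitz in $\mu$, so the bound extends to all $\mu$.

For (E7), use $x_{ij}=(1+\beta_{ij})L+2\log L$. Each list contains each rank once, so

$$\sum_{i,j}e^{-x_{ij}}=\frac1{nL^2}\sum_{i,j}\frac1{r_{ij}}\le\frac{2(1+L)}{L^2}\to0.\qquad\square$$

From now on we work on the event of Lemma 2, with $n$ large in terms of $N$ and $\varepsilon$. Constants in $O(\cdot)$ are absolute. By (E1),

$$|D_{ij}-\kappa_{ij}^2-Z_{ij}(0)|\le12\sqrt L\,\kappa_{ij}.\tag{9}$$

Together with (E2) and $L=o(h)$, this gives

$$\kappa_{ij}^2\le6h\Rightarrow D_{ij}\le9h,\qquad\kappa_{ij}^2>6h\Rightarrow D_{ij}>3h,\qquad D_{ij}\le9h\Rightarrow\kappa_{ij}^2\le12h.\tag{10}$$

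In the same way, for $p\ne q$,

$$\big|\|X_p^\#-X_q^\#\|^2-2td-\|\theta_p^\#-\theta_q^\#\|^2\big|\le6h+12\sqrt L\,\|\theta_p^\#-\theta_q^\#\|.\tag{11}$$

The next lemma shows that $M_i(B)$ behaves like the average of $D_{ij}$ over $B$ with the terms $-2\langle e_i,f_j\rangle$ removed.

**Lemma 3** *Let $N$ exceed a sufficiently large absolute constant.*

*(a) If $B$ is admissible for $i$, then*

$$M_i(B)=a_i+\frac1N\sum_{j\in B}(\kappa_{ij}^2+b_j)+O(hN^{-1/8}).$$

*(b) If $|J|=N+N^2$ and $\kappa_{ij}^2\le6h$ for all $j\in J$, then $J$ contains a set admissible for $i$.*

**Proof.** Write $c_B=\bar\theta_B^\#$ and $V_B=|B|^{-1}\sum_{j\in B}\|\theta_j^\#-c_B\|^2$. Call a set of indices *tight* if its feature-vectors have squared diameter $O(h)$. Inside a tight set, (E1) makes every inner product between a noise vector and a difference of averaged feature-vectors $O(\sqrt{Lh})=o(h)$.

For a tight $B$ of size $N$ or $N^2$, expand

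$$(|B|-1)v_B=|B|V_B+2\sum_{j\in B}\langle\theta_j^\#-c_B,f_j\rangle+|B|(td+\bar b_B)-|B|\,\|\bar f_B\|^2 .$$

Using (E3) and $V_B+\bar b_B=O(h)$, we obtain

$$v_B=td+V_B+\bar b_B+O(h/\sqrt N).\tag{12}$$

Now let $B,B'$ be disjoint, of sizes $N$ and $N^2$, with a tight union. By (E3),

$$\|\bar X_B^\#-\bar X_{B'}^\#\|^2=\|c_B-c_{B'}\|^2+td/N+td/N^2+O(h/\sqrt N).$$

In view of (12),

$$\text{the left side of (7) equals }\ \|c_B-c_{B'}\|^2+O(h/\sqrt N).\tag{13}$$

(a) By (10), $\kappa_{ij}^2\le12h$ for $j\in B$. So $B$ is tight and $v_B=td+O(h)$. Then (6) and (11) show that $B\cup B^+$ is tight. By (7) and (13), $\|c_B-c_{B^+}\|^2=O(hN^{-1/4})$, and therefore

$$\|\theta_i-c_{B^+}\|^2=\|\theta_i-c_B\|^2+O(hN^{-1/8}).$$

By (E1), (E3) and (E4),

$$\|X_i-\bar X_{B^+}^\#\|^2=\|\theta_i-c_{B^+}\|^2+sd+a_i+td/N^2+O(h/\sqrt N).$$

Insert these two relations, and (12) for $B$ and $B^+$, into the definition of $M_i(B)$. The claim follows from $s+t=1$ and the identity $\|\theta_i-c_B\|^2+V_B=N^{-1}\sum_{j\in B}\kappa_{ij}^2$.

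(b) The feature-vectors of $J$ have squared diameter at most $24h$, and $V_J\le6h$. We use Maurey's sampling argument. A uniformly random $N$-subset $B\subset J$ satisfies $\mathbf E\|c_B-c_J\|^2\le V_J/N$, so some $B$ has $\|c_B-c_J\|^2\le6h/N$.

For $B'=J\setminus B$ we have $c_B-c_{B'}=(1+1/N)(c_B-c_J)$. Thus (7) follows from (13) when $N$ is large. By (11), the left side of (6) is at most $2td+31h$. By (12) and (E2), $2v_B\ge2td-6h$. So (6) holds and $B$ has a companion. Finally, $D_{ij}\le9h$ on $B$ by (10). □

The last ingredient is an elementary inequality.

**Lemma 4** *For $u\in[0,1]$ and $\mu=u\wedge\frac12$,*

$$2\mu(1-u)+2\rho(\mu)\big(1+\sqrt{1+u^2}\big)\le4 .$$

**Proof.** Let $u\le1/2$. Squaring shows that $\rho(u)\le1-u/2+u^2/6$. Also, $2(1+\sqrt{1+u^2})\le4+u^2$. So the left side is at most

$$2u-2u^2+(1-u/2+u^2/6)(4+u^2)=4-u^2/3-u^3/2+u^4/6\le4 .$$

For $u\ge1/2$, the left side is the convex function $1-u+\sqrt{5/2}\,(1+\sqrt{1+u^2})$. It is at most $4$ at $u=1/2$ and less than $3.82$ at $u=1$. □

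**Proof of Theorem 3(i) under (HD).** We have $\bar\kappa_{\rm all}^2\ge(4+\varepsilon)h$. Choose $N\ge5/\eta$ so large that Lemma 3 applies and the error in part (a) is at most $\eta h$.

*True pairs.* Let $(i,j)$ be true. Any set admissible for $i$ has at least $N-1$ indices $j'$ with $\kappa_{ij'}^2\ge(4+\varepsilon)h$. By Lemma 3(a) and (E2),

$$U_i\ge a_i+(4+\varepsilon-2t-3\eta)h .$$

Adding the corresponding bound for $U_j^\#$ gives

$$U_i+U_j^\#\ge a_i+b_j+(6+2\varepsilon-6\eta)h.$$

Since $D_{ij}=Z_{ij}(0)$, (E6) yields, for all $\mu\in[0,1/2]$,

$$T_{ij}(\mu)\le Z_{ij}(\mu)+3\eta h\le(2\rho(\mu)+4\eta)h .$$

As $4\eta<\varepsilon/2$, the pair is accepted.

*False pairs.* If $\kappa_{ij}^2>6h$, then (8) fails at $\mu=0$ by (10). So assume $\kappa_{ij}^2\le6h$, and write $\beta=\beta_{ij}$ and $\mu=\mu_{ij}$. By (9), $D_{ij}=\kappa_{ij}^2+Z_{ij}(0)+o(h)$.

If $\beta\le\varepsilon/4$, then $\mu=0$, and (E7) gives

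$$D_{ij}\ge\big(4+\varepsilon-2\sqrt{1+\varepsilon/4}-o(1)\big)h\ge(2+3\varepsilon/4-o(1))h .$$

Again (8) fails at $\mu=0$.

If $\beta>\varepsilon/4$, consider the first $r_{ij}$ indices $j'$ in the list of $i$. All of them have $\kappa_{ij'}\le\kappa_{ij}$. By (E5) and Lemma 3(b), they contain a set admissible for $i$ on which $b_{j'}\le-2t(\sqrt\beta-\eta)h$. Lemma 3(a) then gives

$$U_i\le a_i+\kappa_{ij}^2-2t(\sqrt\beta-\eta)h+\eta h .$$

Adding the corresponding bound for $U_j^\#$, we get

$$U_i+U_j^\#\le a_i+b_j+2\kappa_{ij}^2-2\sqrt\beta\,h+4\eta h.$$

Since $0\le\mu\le1/2$, (E7) and Lemma 4 with $u=\sqrt\beta$ imply

$$\begin{aligned}
T_{ij}(\mu)&\ge(1-2\mu)\kappa_{ij}^2+Z_{ij}(\mu)+2\mu(3+\varepsilon+\sqrt\beta)h-2\eta h-o(h)\\
&\ge\big(4+\varepsilon-2\mu(1-\sqrt\beta)-2\rho(\mu)\sqrt{1+\beta}-3\eta\big)h\\
&\ge\big(2\rho(\mu)+\varepsilon-3\eta\big)h .
\end{aligned}$$

As $3\eta<\varepsilon/2$, the pair is rejected. □

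## 7 Estimation of the noise level

It remains to remove the knowledge of $\sigma_0$. Let $q_1\le q_2\le\cdots$ be the $n^2$ ordered values of $\|X_i-X_j^\#\|^2$. Let $F$ be the distribution function of $\chi_d^2$, and let $\ell=h+L$. Define

$$\widehat r=\min\Big\{r\ge n^{1/200}:q_{2r}>\Big(1+\frac\ell{4d}\Big)q_r\Big\},\qquad\widehat\sigma_0^2=\frac{q_{\widehat r}}{F^{-1}(1/2)},$$

with $\widehat\sigma_0=1$ if no such $r$ exists.

**Lemma 5** *Assume (HD) or (LD), $k^*\ge n^{1/100}$ and $\bar\kappa_{\rm all}\ge\lambda_*$. Then $\widehat\sigma_0^2=\sigma_0^2(1+o_P(d^{-1/2}))$, uniformly over configurations.*

**Proof.** Take $\sigma_0=1$. W.h.p. every false pair has squared distance at least $d+\ell/2$. Under (HD), this follows from (9) and (E2), since $4-2.9>1/2$. Under (LD), it follows from (5), since $2(2-\sqrt2)^2>1/2$.

The true squared distances form an i.i.d. sample of size $k^*$ from $F$. Any fixed quantile of $F$ is $d+O(\sqrt d)$, which is below $d+\ell/2$. Fix a small $\delta>0$. W.h.p., the values $q_r$ with $r\le(1-\delta)k^*$ are therefore order statistics of the true sample. Binomial tail bounds give

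$$F(q_r)=(1+o(1))\,r/k^*\quad\text{uniformly for }n^{1/200}\le r\le(1-\delta)k^*.\tag{14}$$

Let $n^{1/200}\le r\le(1-\delta)k^*/2$, and put $p=1-\delta/2$. By (14), $F(q_{2r})\le3F(q_r)$ and $F(q_{2r})\le p$. The variable $\log\chi_d^2$ has a log-concave density, so $x\mapsto\log F(e^x)$ is concave. Consequently,

$$\frac{q_{2r}}{q_r}\le\frac{F^{-1}(p)}{F^{-1}(p/3)}=1+O_\delta(d^{-1/2}).$$

Since $\ell/d\ge\sqrt{L/d}$, none of these $r$ satisfies the condition defining $\widehat r$.

For $r=\lfloor k^*/2\rfloor+1$, we have $q_{2r}\ge d+\ell/2$, while (14) gives $q_r\le d(1+o(d^{-1/2}))$. This $r$ satisfies the condition.

As $\delta$ is arbitrary, $F(q_{\widehat r})\to1/2$ in probability. The claim follows by continuity of $F^{-1}$ along subsequences with $d$ fixed, and by the central limit theorem along subsequences with $d\to\infty$. □

**Proof of Theorem 3(ii).** If $k\le n^{1/100}$, return $\widehat\pi_k^{\rm LSL}$. In Theorem 1 with $\alpha=1/L$, we have $z\le1.52\sqrt L$ and $y\wedge\sqrt{dy}=o(\ell)$. So (3) holds when $\bar\kappa_{\rm all}\ge\lambda_*$.

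If $k>n^{1/100}$, Lemma 5 applies. We run the estimator of part (i) with an estimate of $\sigma_0$ and return $k$ of its pairs.

Under (LD), use $\widehat\sigma_0$. This multiplies the thresholds in (4) by $1+o_P(1)$. On the event used in Section 5, true pairs satisfy (4) and false pairs violate it with margins of order $R$. The output is therefore unchanged.

Under (HD), first round $\log\widehat\sigma_0^2$ to the nearest multiple of $d^{-1/2}$. W.h.p. the resulting estimate of $\sigma_0^2$ takes one of at most two deterministic values, each equal to $\sigma_0^2(1+O(d^{-1/2}))$. It suffices to treat each such value separately. Using it amounts to replacing $d$ by $d+o(h)$, and $h$ by $(1+o(1))h$, in the definitions of Section 6. Each $B^+$ still depends on the second set only, so Lemma 2 holds. Every comparison with a threshold in Section 6 has a margin of order $h$, so the rest of the proof applies unchanged. □

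## 8 Conclusion

For homoscedastic Gaussian noise and two sets of $n$ points, both containing outliers, the squared minimax separation is equivalent to $4\sqrt{d\log n}+8\log n$ when $d/\log n$ tends to zero or to infinity. For equal noise levels, LSL and LSS miss this value by an explicit factor.

Two questions remain open. When $d\asymp\log n$, Corollary 1 determines the minimax separation only up to the factor $(1+\sqrt2)/2$. In high dimension, the degree of the polynomial running time is large and grows as $\varepsilon\to0$, and we do not know whether a practical algorithm attains the constant $4$.
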